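# Local Scoring and Local Likelihood in Generalized Additive Models: Universality and Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

With kernel smoothers, the local scoring and local likelihood estimators of a generalized additive model are defined by nonlinear equations. We ask whether these equations have a solution, whether it is unique, and whether it can be computed. We assume a compactly supported kernel and at least two covariates, one of which is fitted by local polynomials of positive degree. For the logit link, every real algebraic set defined over the rationals is homeomorphic to the set of fits for some binary data set. Deciding whether there is a fit, or more than one, is hard for the existential theory of the reals, and hence NP-hard. Apart from the normal model with linear link, approximating a fit is PPAD-hard in every smooth exponential family model whose log-likelihood has negative second derivative, even when a bounded fit is known to exist. In the logistic model, nonexistence, exponentially many solutions and hardness also occur with probability tending to one when the responses are fair coin flips and the bandwidth has order $n^{-1/5}$. These are worst-case results with respect to the design. The designs we construct are irregular and contain ties.

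**Keywords:** backfitting, computational complexity, generalized additive models, local likelihood, local polynomial regression, local scoring.

## 1 Introduction

Local scoring (Hastie and Tibshirani, 1986, 1990) fits a generalized additive model by placing univariate smoothers inside a Fisher scoring iteration. With spline smoothers, its fixed points maximize a penalized likelihood. With local polynomial smoothers no such description is available, and the estimator is whatever solves the fixed point equations.

For a normal response and identity link these equations are linear. Buja, Hastie and Tibshirani (1989) established solvability for symmetric smoothers with eigenvalues in $[0,1]$. For local polynomials, Opsomer and Ruppert (1997) and Opsomer (2000) reduced existence and uniqueness to the invertibility of a matrix $\boldsymbol M$ built from the smoothers. Xia (2009) treated two covariates with Nadaraya–Watson smoothing.

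Much less is known for other responses. Kauermann and Opsomer (2000) introduced a local likelihood estimator, derived its asymptotic bias and variance, and related it to local scoring. Their analysis assumes that a solution exists, is unique and can be found. Later work has proceeded asymptotically or changed the estimator. Lee, Mammen and Park (2010) analyze ordinary backfitting for quantiles, run for a logarithmic number of cycles from a consistent start. Yu, Park and Mammen (2008) maximize a smoothed quasi-likelihood instead. To our knowledge, it has remained open whether the original estimators admit a checkable criterion for existence and uniqueness, a reliable algorithm, or an objective function.

We give negative answers to these three questions, under standard complexity assumptions. The model is

$$E(y|\boldsymbol x)=\mu(\eta),\qquad \eta=\alpha+\gamma_1(x_1)+\dots+\gamma_q(x_q), \tag{1}$$

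where $y$ has density $\exp\{y\theta-b(\theta)+c(y)\}$ with $\theta=\theta(\eta)$. We assume that the log-likelihood has negative second derivative in $\eta$ and that the kernel has compact support. The main result shows that one local linear term and one factor suffice for both estimators to reproduce *exactly* an arbitrary system of sums of scores, provided the design is suitably chosen. It has three consequences.

- For the logit link, the set of fits can have the topology of any real algebraic set defined over the rationals. Deciding existence is at least as hard as deciding whether general polynomial equations have a real solution.
- Outside the linear normal model, approximating a fit is at least as hard as computing a Nash equilibrium.
- For the logit link, nonexistence, multiplicity and hardness persist when the responses are drawn from a correctly specified model.

The statements are modeled on results in geometry and game theory. These are the universality theorems of Mnëv (1988) and Datta (2003), and the hardness theorems of Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009). Bertschinger et al. (2023) prove a related result for training neural networks, where the loss is nonconvex. Here the log-likelihood is concave, and so is every local problem. Bassan, Moshkovitz and Katz (2025) study the complexity of explaining an additive model that has already been fitted, which is a different question.

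Section 2 defines the estimators and states the representation theorem. Section 3 treats existence and uniqueness, Section 4 computation, and Section 5 random responses. Section 6 gives an example that can be checked by hand, and Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2 Local Likelihood Estimation and Local Scoring

### 2.1 The estimating equations

Write $l(y,\eta)=\{y-\mu(\eta)\}\theta'(\eta)$ for the score and $v(\eta)=\mu'(\eta)\theta'(\eta)$ for the Fisher weight. We use two assumptions throughout.

- **A1** *The functions $\mu$ and $\theta$ are twice continuously differentiable on $\mathbb R$, $\mu'>0$, and $\mu$ maps $\mathbb R$ onto the interior of the convex hull of the possible responses. For every possible response $y$ and every $\eta$, $\partial l(y,\eta)/\partial\eta<0$.*
- **A2** *The kernel $K$ is nonnegative, symmetric, positive on $(-1,1)$ and zero outside $[-1,1]$.*

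A1 covers binary responses with the logit, probit or complementary log-log link, and Poisson or gamma responses with the log link. The family, link, kernel, $q$ and the polynomial degrees $p_1,\dots,p_q$ are fixed.

A *data set* consists of observations $(x_{1j},\dots,x_{qj},y_j)$, $j=1,\dots,n$, and a bandwidth $h$. The *window* of an observed value $t$ of $x_r$ is the set of distinct observed values $s$ with $K\{(s-t)/h\}>0$. Every window is required to have at least $p_r+1$ elements. A factor corresponds to $p_r=0$ and one-point windows.

Let $\eta_j=\alpha+\sum_r\gamma_r(x_{rj})$. For an observed value $s$ of $x_r$, define

$$f_{r,s}(u)=\begin{cases}\sum_{j:\,x_{rj}=s} l(y_j,\eta_j+u)&\text{for local likelihood,}\\[2pt] \sum_{j:\,x_{rj}=s}\{l(y_j,\eta_j)-v(\eta_j)u\}&\text{for local scoring.}\end{cases} \tag{2}$$

In both cases $f_{r,s}$ is strictly decreasing, and $f_{r,s}(0)$ is the total score at $s$. A *solution* consists of $\alpha$, values $\gamma_r(t)$, polynomials $P_{r,t}$ of degree at most $p_r$, and constants $c_r$, such that for all $r$ and all observed $t$,

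$$\sum_s K\Big(\frac{s-t}{h}\Big)\Big(\frac{s-t}{h}\Big)^{\nu} f_{r,s}\{P_{r,t}(s)-\gamma_r(s)\}=0,\qquad \nu=0,\dots,p_r, \tag{3}$$

$$P_{r,t}(t)=\gamma_r(t)+c_r, \tag{4}$$

$$\sum_j l(y_j,\eta_j)=0. \tag{5}$$

For local likelihood, (3) says that $P_{r,t}$ maximizes the kernel weighted likelihood, with the other components as offsets. For local scoring, (3) defines the weighted least squares smooth of the working partial residuals. The constants $c_r$ allow for centering of the smooths, and (5) is the scoring equation for the intercept.

We write $\mathcal S\subset\mathbb R^n$ for the set of fitted vectors $(\eta_1,\dots,\eta_n)$ of all solutions. Different decompositions of the same fit therefore count only once.

### 2.2 A representation theorem

Fix two finite lists $B$ and $B_1$ of possible responses whose means are distinct points in the range of $\mu$. The summed score of each list has exactly one zero. After a shift of $\eta$, we may assume that

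$$\rho(\eta)=\sum_{y\in B}l(y,\eta)$$

vanishes at $0$. Let $\tau\ne0$ be the zero for $B_1$. For the logit link we take $B=(0,1)$ and $B_1=(0,1,1)$. Then $\rho=-T$ and $\tau=\log2$, where $T(x)=\tanh(x/2)$.

A *score system* in $\boldsymbol\beta\in\mathbb R^d$ is a set of $d$ equations

$$\sum_{i} m_{ki}\,\rho\{\ell_{ki}(\boldsymbol\beta)\}=0,\qquad k=1,\dots,d. \tag{6}$$

The $m_{ki}$ are positive integers, written in unary. Each *form* $\ell_{ki}$ is a rational linear combination of $\beta_1,\dots,\beta_d$ and $\tau$.

**Theorem 2.1** *Assume A1 and A2, and let $q\ge2$ and $p_1\ge1$. From any score system one can construct, in polynomial time, a data set with rational covariates in $[0,1]^q$ and a rational bandwidth such that, for both estimators,*

$$\mathcal S=\{\Lambda(\boldsymbol\beta):\boldsymbol\beta\text{ solves (6)}\}.$$

*Here $\Lambda:\mathbb R^d\to\mathbb R^n$ is an explicit affine map. Each of its coordinates is $0$, $\tau$ or one of the forms $\ell_{ki}$, and every form occurs.*

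**Remarks:**

1. In a generalized linear model, the same covariates appear inside and outside the score. This makes the score equations the gradient of a concave function. In (6) the inner and outer coefficients are unrelated.

2. The mechanism is easiest to see for $p_1=1$. Take three design points such that the middle one lies in the windows of the other two, while those two lie outside each other's windows. The local lines at the outer points interpolate, which forces the total score there to vanish. The fit at the middle point still depends on the outer values, so information passes in one direction only. We use this device as a voltage follower is used in analog computation.

3. The responses at each design point of the construction are copies of $B$ or $B_1$. There is no separation, and every local likelihood has a unique finite maximizer whatever the other components are.

4. The theorem also holds when $q=2$, $x_2$ is a factor, and $x_1$ is smoothed with nearest neighbor windows as in loess. In that case the bandwidth at $t$ is the distance to the $k_0$th nearest observation, $k_0$ is part of the data set, and $K(\pm1)=0$. The Appendix gives the modification.

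## 3 Existence and Uniqueness

**Theorem 3.1** *Take the logit link, assume A2, and let $q\ge2$ and $p_1\ge1$. Let $W$ be the set of common real zeros of finitely many polynomials with rational coefficients. Then there is a binary data set for which $\mathcal S$ is homeomorphic to $W$, for both estimators.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution. It contains NP (see Schaefer and Štefankovič, 2017).

**Corollary 3.1** *Under the conditions of Theorem 3.1, the following problems are $\exists\mathbb R$-hard for either estimator:*

*(a) deciding whether $\mathcal S$ is nonempty;*

*(b) deciding whether $\mathcal S$ has more than one element, even when one element is known.*

*For local likelihood with rational data, both problems are $\exists\mathbb R$-complete if $K$ has rational values at rational points, computable in polynomial time.*

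Some restriction on $q$ and the degrees is necessary, as the next result shows.

**Theorem 3.2** *Under A1 and A2, the local likelihood equations have at most one fitted vector if $q=1$, or if $q=2$ and $p_1=p_2=0$.*

**Remarks:**

1. Unless P = NP, no condition that can be checked in polynomial time characterizes existence, or uniqueness, in the logistic model. Thus the invertibility of $\boldsymbol M$ has no efficiently checkable counterpart there.

2. Kauermann and Opsomer (2000) use a slightly different normalization. They set $c_r=0$, require $\sum_jv(\eta_j)\gamma_r(x_{rj})=0$, and replace (5) by $\sum_jl(y_j,\alpha)=0$. For the logit link, Theorem 3.1 and the hardness statements in Corollary 3.1 and Theorem 4.1 hold for that system too. See the Appendix.

3. The bivariate part of Theorem 3.2 uses a maximum principle. It is a nonlinear relative of the Markov chain argument of Xia (2009).

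## 4 Estimation Algorithms

### 4.1 Approximating a fit

Suppose that a solution is known to exist. The relevant complexity class is then PPAD (Papadimitriou, 1994). Its complete problems include finding Nash equilibria of two-player games and approximate Brouwer fixed points, and they are widely believed to have no polynomial time algorithm.

If $y$ is normal and $\mu$ is affine, then (3)–(5) are linear equations and can be solved by elimination. Every other model is hard.

**Theorem 4.1** *Assume A1 and A2, let $q\ge2$ and $p_1\ge1$, and suppose that the model is not normal with affine $\mu$. For every $\varepsilon>0$ there is a constant $C$ such that the following problem is PPAD-hard for either estimator. Given a data set with $\emptyset\ne\mathcal S\subset[-C,C]^n$, find a vector within $\varepsilon$ of some element of $\mathcal S$ in the maximum norm.*

### 4.2 Stopping rules and ascent methods

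In practice an iteration is stopped when the equations nearly hold, which could happen far from any exact solution. Define a *$\delta$-solution* by requiring each equation in (3)–(5) to hold up to an absolute error $\delta$.

**Theorem 4.2** *Under the conditions of Theorem 3.1 there are constants $A$ and $C$ such that, for either estimator, finding an $n^{-A}$-solution is PPAD-hard. This holds even for data sets with $\emptyset\ne\mathcal S\subset[-C,C]^n$.*

The usual way to make a fitting algorithm converge is to show that each step improves some criterion. Call an iteration an *ascent method* if it has the following properties. Its states are bit strings of polynomial length. The initial state, the update and an integer-valued criterion are computable in polynomial time. From any state whose update does not increase the criterion, an $n^{-A}$-solution is computable in polynomial time. No bound is placed on the number of iterations.

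Finding a state whose update does not increase the criterion is, by definition, a problem in the local search class PLS of Johnson, Papadimitriou and Yannakakis (1988). This gives the following.

**Corollary 4.1** *If an ascent method exists for the data sets in Theorem 4.2, then* PPAD $\subseteq$ PLS.

This inclusion is believed to be false. In that sense, there is no tractable objective function behind the two estimators that step halving or a similar safeguard could exploit on all data sets.

## 5 Responses Drawn from the Model

So far the responses have been chosen together with the design. We now draw them from the logistic model (1) with $\alpha=0$ and all $\gamma_r=0$. This model is correctly specified and has no smoothing bias.

**Theorem 5.1** *Take the logit link, assume A2, and let $q=2$ and $p_1\ge1$. Let the $y_j$ be independent Bernoulli$(1/2)$ variables. For each statement below there are fixed designs with $n\to\infty$ and $h\asymp n^{-1/5}$, in which every design point is replicated at least $cnh$ times for a constant $c>0$, such that the statement holds for both estimators with probability tending to one.*

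*(a) $\mathcal S$ is empty.*

*(b) $\mathcal S$ has at least $\exp(cn^{1/5})$ elements.*

*(c) $\mathcal S$ is nonempty, and any vector within $1/32$ of an element of $\mathcal S$ in the maximum norm can be converted in polynomial time into a solution of a given instance of a PPAD-complete problem.*

*In (c), the design is computed from the instance in polynomial time, and the convergence is uniform over instances of a given size.*

An efficient fitting method that succeeded with probability $1/2$ on the designs in (c) would therefore give a randomized polynomial time algorithm for all of PPAD.

## 6 Example

Take the logit link, the uniform kernel and $h=5$. Fit $x_1$ by local lines and let $x_2$ be a factor. Observe one success and one failure at each of the following ten design points.

| level of $x_2$ | values of $x_1$ |
|---|---|
| I | 0, 6 |
| II | 3, 23, 40 |
| III | 23, 43 |
| IV | 20, 26, 44 |

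Steps 1 and 2 in the proof of Theorem 2.1 show that $c_1=c_2=0$ and that $\gamma_1$ is linear on $\{40,43,44\}$. They also show that all predictors vanish except those at $(23,\mathrm{II})$ and $(3,\mathrm{II})$, which equal $a$ and $-a$ for some $a$.

Normalize $\gamma_1(40)=0$. Then $\gamma_1(23)=\gamma_1(43)=a$ and $\gamma_1(20)=\gamma_1(26)=\gamma_1(44)=4a/3$. The equations at $x_1=3$ only determine the effect of level I. Those at $x_1=23$ reduce to

$$\tanh(a/2)=2\tanh(a/6)\quad\text{(local likelihood)},\qquad \tanh(a/2)=a/3\quad\text{(local scoring)}.$$

Each equation has exactly three roots. The fitted probability at $(23,\mathrm{II})$ is $1/2$ or $1/2\pm1/\sqrt5$ for local likelihood. For local scoring it is $1/2$ or approximately $1/2\pm0.429$. The equations linearized at the constant fit give $a/2=a/3$, so they have only the zero solution and do not reveal the other two fits.

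## 7 Discussion

For a normal response with linear link, the finite sample questions about the backfitting equations belong to linear algebra. With any other response satisfying A1, two covariates and a local line are enough to encode general fixed point problems. The likelihood is concave, so the difficulty comes from the way the local fits are coupled. This gives a structural reason to prefer estimators that maximize a single concave criterion, such as penalized splines or smooth backfitting.

Our designs are clustered, contain ties and have few distinct values in each window. The results do not conflict with asymptotic theory for a fixed smooth design density. They show that a guarantee for these estimators must restrict the design, and that correct specification together with $nh/\log n\to\infty$ is not enough.

We have not settled local constant fitting with $q\ge3$, local scoring in the cases of Theorem 3.2, or kernels with unbounded support.

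## A Proof of Theorems

We first take $q=2$ and write $p=p_1$. Covariates are measured in units of $h$ and rescaled to $[0,1]$ at the end.

Values of $x_1$ are called *sites* and values of $x_2$ *levels*. A *cell* is the set of observations at one site and one level, and its score is the sum of their scores. Unless stated otherwise, its responses are one copy of $B$. The *signal* of level $s$ is $V(s)=-\alpha-\gamma_2(s)$. A cell at $(t,s)$ thus has predictor $\gamma_1(t)-V(s)$.

Levels are placed in groups of $p_2+1$, equally spaced in an interval of length $1/2$. Sites are placed in clusters. Different groups, and different clusters, are more than $1$ apart. There are two kinds of cluster.

*Combiners.* A combiner with rational parameter $\lambda\notin\{0,1\}$ has $p+2$ distinct sites $t_0,\dots,t_p,t_*$ in an interval of length $1/2$, with

$$\prod_{i=1}^p\frac{t_*-t_i}{t_0-t_i}=\lambda .$$

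To find them, write $\lambda$ as a product of $p$ distinct rationals $\lambda_i\notin\{0,1\}$, for instance with $\lambda_2,\dots,\lambda_p$ distinct integers exceeding $|\lambda|+1$. Take $t_*=0$, $t_0=1$ and $t_i=\lambda_i/(\lambda_i-1)$, and rescale.

Each site carries one cell. The *input cell* at $t_0$ lies at an existing level $s'$, and those at $t_1,\dots,t_p$ lie at an existing level $s''$. The *output cell* at $t_*$ lies at a new level. If all these cells have predictor zero and $\gamma_1$ is a polynomial of degree at most $p$ on the cluster, Lagrange interpolation gives the output signal $\lambda V(s')+(1-\lambda)V(s'')$.

*Relays.* Up to translation, a relay has a *center* at $0$ and $2p$ *outer sites* at fixed rational positions, $p$ in $(0.7,0.8)$ and $p$ in $(-0.8,-0.7)$. The window of an outer site has exactly $p+1$ elements. Each outer site carries one cell, made of $L$ copies of $B$, and all these cells lie at a common *input level*. The center carries an *output cell* at a new level, and possibly other cells.

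**Lemma A.1** *Suppose that $c_1=0$, that (3) and (4) hold on a combiner, and that its output cell has score zero. Then all its cells have score zero, and $\gamma_1$ is a polynomial of degree at most $p$ on its sites.*

**Proof of Lemma A.1:**
Put $a_t(s)=f_{1,s}\{P_{1,t}(s)-\gamma_1(s)\}$. By (3), the vector $\{K(s-t)a_t(s)\}_s$ is orthogonal to all polynomials of degree at most $p$ on $p+2$ points. It therefore equals $\{b_tD_s\}_s$ for some number $b_t$, where the $D_s=\prod_{s'\ne s}(s-s')^{-1}$ alternate in sign.

By (4), $a_t(t)$ is the score at $t$. Hence $b_{t_*}=0$ and $a_{t_*}\equiv0$. Suppose that some $b_t\ne0$. Since each $f_{1,s}$ is strictly decreasing, $P_{1,t}-P_{1,t_*}$ then alternates strictly in sign at $p+2$ points, which is impossible. So all scores vanish. Finally, $a_{t_*}(s)=0=f_{1,s}(0)$ gives $P_{1,t_*}(s)=\gamma_1(s)$. ■

**Lemma A.2** *Let $g=\rho$ for local likelihood and $g(x)=-|B|v(0)x$ for local scoring. Suppose that $c_1=0$ and that the outer cells of a relay have predictor zero. Let $V$ be the input signal and $I$ the total score at the center. Then (3) and (4) can be satisfied on the relay if and only if $\gamma_1(0)-V=Q(0)$ for a polynomial $Q$ of degree at most $p$ with*

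$$\sum_{s\ \mathrm{outer}}K(s)s^\nu g\{Q(s)\}=-K(0)\,\frac IL\,1_{\{\nu=0\}},\qquad\nu=0,\dots,p. \tag{7}$$

*System (7) has at most one solution, which is $Q=0$ when $I=0$. It has a solution when $|I|/L\le\kappa$, for a fixed $\kappa>0$. If $g$ is unbounded above and below, it has a solution for every $I$.*

**Proof of Lemma A.2:**
At the center, (3) and (4) are the stated conditions with $Q=P_{1,0}-V$.

The equations at an outer site can always be met. The function $f_{1,0}$ has a zero $u_0$, because it is a sum of continuous decreasing functions, one for each cell, that each have a zero. Take the polynomial equal to $\gamma_1(0)+u_0$ at the center and to $\gamma_1$ at the $p$ outer sites in the window.

System (7) is the stationarity condition for

$$-\sum_sK(s)\int_0^{Q(s)}g(x)\,dx-K(0)\,I\,Q(0)/L .$$

As a function of the coefficients of $Q$, this has a positive definite Hessian, since $g'<0$ and $2p\ge p+1$. Uniqueness follows, and the inverse function theorem at $Q=0$ provides $\kappa$. If $g$ is unbounded in both directions, the first term grows superlinearly and a minimum always exists. ■

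**Proof of Theorem 2.1:**

*Construction.* Begin with a *reference relay* whose input level is used for nothing else. Its output level is called the *zero level*. Give its center one more cell, with responses $B_1$, at a new level. We shall see that these two levels have signals $0$ and $-\tau$.

For each $k$, create a level $E_k$ and a relay $R_k$. For each pair $(k,i)$, create relays $U_{ki}$ and $Z_{ki}$. Give the center of $Z_{ki}$ a *load cell* at level $E_k$, made of $m_{ki}$ copies of $B$. Let $w_k$ be the signal of $E_k$, and let $\beta_k,u_{ki},z_{ki}$ be the output signals of $R_k,U_{ki},Z_{ki}$.

Combining a level with the zero level multiplies its signal by a rational number. Averaging two signals and then doubling gives their sum. Using combiners in this way, supply the relays with input levels whose intended signals are

$$R_k:\ \beta_k+w_k,\qquad U_{ki}:\ u_{ki}+z_{ki}-\ell_{ki}(\boldsymbol\beta),\qquad Z_{ki}:\ u_{ki}. \tag{8}$$

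Add cells at the reference center, each at a new level, until the number of levels is divisible by $p_2+1$. Take $L=C_0\max_k\sum_im_{ki}$, with a sufficiently large fixed integer $C_0$. All of this takes polynomial time.

Now consider any solution of (3)–(5).

*Step 1: the centering constants vanish.* If the window of $t$ has exactly $p_r+1$ elements, (3) is a nonsingular Vandermonde system in the values of $f$. With (4), this gives $f_{r,t}(c_r)=0$.

This applies at every level. The function $\sum_tf_{2,t}$ is strictly decreasing and vanishes at $0$ by (5). Hence $c_2=0$, and every level has total score zero.

It also applies at the outer sites of the reference relay. Their scores add up to the total score of its input level, which is zero. The same argument gives $c_1=0$. Consequently the outer cells of all relays have score zero.

*Step 2: all cells other than the loads have score zero.* Take the combiners in reverse order of creation. Apart from its output cell, the output level of a combiner contains only outer cells of relays and input cells of later combiners. These have score zero, so the output cell does too, and Lemma A.1 applies.

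After all combiners have been treated, each level created at the center of a relay contains just one cell not yet known to have score zero. That cell has score zero as well.

All these cells therefore have predictor $0$, except the $B_1$ cell, which has predictor $\tau$. Move a constant between $\alpha$ and $\gamma_1$ so that the zero level has signal $0$. The $B_1$ level then has signal $-\tau$, and the input signals are as in (8).

*Step 3: the score system holds.* The centers of $R_k$ and $U_{ki}$ have total score zero. By Lemma A.2, their output signals equal their input signals. So (8) gives $w_k=0$ and $z_{ki}=\ell_{ki}(\boldsymbol\beta)$. Load $(k,i)$ has predictor $z_{ki}-w_k=\ell_{ki}(\boldsymbol\beta)$. The vanishing of the total score at $E_k$ is now the $k$th equation of (6), and the fitted vector is $\Lambda(\boldsymbol\beta)$.

*Step 4: the converse.* Let $\boldsymbol\beta$ solve (6). Set $c_1=c_2=0$, $w_k=0$ and $z_{ki}=\ell_{ki}(\boldsymbol\beta)$. The center of $Z_{ki}$ is to have score $I=m_{ki}\rho\{\ell_{ki}(\boldsymbol\beta)\}$.

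System (7) is solvable for this $I$. If $g$ is unbounded in both directions, this is part of Lemma A.2. Otherwise $\rho\le\rho^*$ or $\rho\ge-\rho^*$ for a constant $\rho^*$. Then (6) implies $|I|\le\rho^*\sum_im_{ki}$, which is at most $\kappa L$ if $C_0\ge\rho^*/\kappa$. Put $u_{ki}=z_{ki}-Q(0)$.

Give the levels attached to the reference relay signal $0$, except for signal $-\tau$ at the $B_1$ level. Give each combiner output its intended signal. Define $\gamma_1$ so that every cell other than a load has score zero.

Equations (3) and (4) hold on the relays by Lemma A.2. They hold on a combiner with the interpolating polynomial of $\gamma_1$. By (6), every level has total score zero. This gives (5), and it gives (3) and (4) for $r=2$ with the polynomial interpolating $\gamma_2$ on each group.

*More covariates.* For each $r\ge3$, use one group of $p_r+1$ values, and give all existing observations the first value. For each of the other values, add a separate cell with responses $B$ at the reference center and the zero level, using the first values of the remaining covariates. Step 1 shows that $c_r=0$ and that the added cells have score zero. After absorbing $\gamma_r$ at its first value into $\alpha$, Steps 2 and 3 are unchanged. In Step 4, take $\gamma_r=0$. ■

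**Proof of Remark 4 after Theorem 2.1:**
Choose $H>p$ such that no cluster has more than $H|B|$ observations, and let $k_0=H|B|+1$. A *wall* consists of a site at $2$ with $H-p$ copies of $B$, and $p$ sites in $(2,2.1]$ with one copy each. All its cells lie at the zero level.

Give each relay a wall and its mirror image. Translate each combiner into $[0,1/2]$ and give it one wall. Place these arrangements $10$ apart.

For a site of a relay or combiner, the $k_0$th nearest observation lies at the nearest wall site, which receives weight zero. Its window is therefore the same as before. The window of a wall site is its own wall, which has $p+1$ sites, so wall cells have score zero by Step 1. The proof above used only the windows and the fact that the weights at a relay center are fixed. It applies again, with $\gamma_1=0$ on the walls. ■

**Proof of Theorem 3.1:**
Use the coordinates $t_i=T(\beta_i)\in(-1,1)$. Since $T$ is odd and $T(\tau)=1/3$, every rational affine equation in the $t_i$ can be written as an equation of type (6).

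The addition formula gives $T(\tau+\beta)=3-8/(3+t)$ for $t=T(\beta)$. With $t'=T(\beta')$, it follows that

$$2T(\tau+\beta')=T(\tau+\beta)+T(\tau-\beta)\iff\frac2{3+t'}=\frac6{9-t^2}\iff t'=-\frac{t^2}3 .$$

The idea of obtaining squares from reciprocals also appears in Abrahamsen, Adamaszek and Miltzow (2022). Together with

$$t_1t_2=\Big(\frac{t_1+t_2}2\Big)^2-\Big(\frac{t_1-t_2}2\Big)^2,$$

this lets us introduce the product of two variables as a new variable. Each auxiliary variable comes with one equation, lies in $(-1,1)$, and is a uniquely determined continuous function of the earlier variables.

Let $W\subset\mathbb R^{d_0}$ with $d_0\ge1$. The map $t\mapsto t/(1-t^2)$ is a homeomorphism from $(-1,1)$ onto $\mathbb R$. Substitute it in each coordinate and clear denominators. Then $W$ is homeomorphic to the set of common zeros in $(-1,1)^{d_0}$ of integer polynomials $F_1,\dots,F_J$.

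Introduce their monomials as variables. Next introduce the variables $F_j/C_j$, where the integer $C_j$ exceeds the sum of the absolute coefficients of $F_j$, and then their squares. Impose one final equation, stating that these squares sum to zero. Append $d_0-1$ equations $T(0)=0$ to make the system square. Its solution set is homeomorphic to $W$.

Add $T(\beta_i)+T(-\beta_i)$ to the final equation for every $i$. This changes no solutions and makes $\Lambda$ injective. Theorem 2.1 completes the proof. ■

**Proof of Corollary 3.1:**
By naming intermediate sums and products, any integer polynomial system reduces in polynomial time to equations of the types $x+y=z$, $xy=z$ and $x=1$. For equations with bounded degree, coefficients and number of variables, the preceding construction takes polynomial time. This proves (a).

For (b), add a variable $e$ with $e^2=e$. Replace each equation $x=1$ by $x=e$, and require $(1-e)x=0$ for every original variable $x$. The solutions are now the origin and the points $(\boldsymbol x,1)$ for which $\boldsymbol x$ solves the original system.

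It remains to prove membership in $\exists\mathbb R$ for local likelihood. In (3)–(5), the unknowns enter only through rational linear forms, which are either equated or used as arguments of $\mu$. Let $D$ be a common denominator of their coefficients, and replace each unknown $\xi$ by the positive variable $\exp(\xi/D)$. The exponential of each form becomes a monomial whose integer exponents have polynomial bit length. Such monomials can be expressed by repeated squaring and inversion. Since $\mu(\eta)=e^\eta/(1+e^\eta)$, we obtain an existential formula over the reals of polynomial size. For (b), use two copies and require that some fitted values differ. ■

**Proof of Remark 2 in Section 3:**
Add a cell with responses $(0,0,1)$ at the reference center and a new level. Its predictor is $-\tau$. The mean response becomes $1/2$, so the modified intercept equation gives $\alpha=0$.

For each $k$, add to (6) an unknown $\zeta_k$ and the equation $\sum_im_{ki}\rho(-\ell_{ki}-\zeta_k)=0$. As $\rho$ is odd and strictly decreasing, this forces $\zeta_k=0$. The entries of every fitted vector are then symmetric about zero, so $\sum_jv(\eta_j)\eta_j=0$. The components can therefore be centered with $\alpha=0$.

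Conversely, (3) and (4) with $c_2=0$ give total score zero at every level, and hence (5). ■

**Proof of Theorem 3.2:**
If $q=1$, strict concavity shows that (3) determines each $\alpha+P_{1,t}$. Equations (4) and (5) then determine $c_1$ and the fit.

Let $q=2$ and $p_1=p_2=0$, and absorb $\alpha$ into $\gamma_1$. For two solutions, let $\Delta_r$ and $e_r$ be the differences of the $\gamma_r$ and the $c_r$. Subtracting their equations and using the mean value theorem gives

$$\Delta_1(t)+e_1=-\sum_j\pi_{tj}\Delta_2(x_{2j}),\qquad \Delta_2(s)+e_2=-\sum_j\pi'_{sj}\Delta_1(x_{1j}).$$

In each sum the weights add up to one, and they are positive exactly for the observations in the window.

Evaluating at a maximum of $\Delta_1$ and a minimum of $\Delta_2$ gives $e_1\le-(\max\Delta_1+\min\Delta_2)\le e_2$. By symmetry, $e_1=e_2=e$. Define $\psi=\Delta_1+e$ on sites and $\psi=-\Delta_2$ on levels. Each value of $\psi$ is then a weighted average of its values at the successors in a directed graph.

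Every edge $t\to x_{2j}$ lies on a cycle. Indeed, choose $j'$ with $x_{1j'}=t$. By symmetry of $K$, there is a path $x_{2j}\to x_{1j}\to x_{2j'}\to t$. The same holds for edges leaving a level. The maximum principle shows that $\psi$ is constant on each connected component. Hence $\Delta_1(x_{1j})+\Delta_2(x_{2j})=-e$ for all $j$, and (5) forces $e=0$. ■

The remaining proofs use the *threshold games* of Papadimitriou and Peng (2021). Such a game is a directed graph on $N$ vertices, with in-neighborhoods $\mathcal N_i$. A vector $\boldsymbol\xi\in[0,1]^N$ is an $\epsilon$-equilibrium if, for all $i$,

$$\sum_{j\in\mathcal N_i}\xi_j>\tfrac12+\epsilon\ \Rightarrow\ \xi_i\le\epsilon,\qquad \sum_{j\in\mathcal N_i}\xi_j<\tfrac12-\epsilon\ \Rightarrow\ \xi_i\ge1-\epsilon .$$

Deligkas, Fearnley, Hollender and Melissourgos (2024) proved that finding one is PPAD-complete for every fixed $\epsilon<1/6$, even when all in-degrees and out-degrees are at most two. We use such games, with $\epsilon=1/8$.

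Call a continuous $F:\mathbb R\to[0,1]$ a *switch* if $F\ge15/16$ on $[0,7/16]$ and $F\le1/16$ on $[9/16,2]$.

**Lemma A.3** *For a switch $F$, the equations*

$$\xi_i=F\Big(\sum_{j\in\mathcal N_i}\xi_j\Big),\qquad i=1,\dots,N, \tag{9}$$

*have a solution. If $\boldsymbol\xi\in[0,1]^N$ satisfies them up to $1/32$, then every $\boldsymbol\xi'\in[0,1]^N$ within $1/32$ of $\boldsymbol\xi$ is a $1/8$-equilibrium.*

**Proof of Lemma A.3:**
Existence follows from Brouwer's theorem. If $\sum_{\mathcal N_i}\xi'_j>5/8$, then $\sum_{\mathcal N_i}\xi_j>9/16$, and so $\xi'_i\le1/16+2/32=1/8$. The other case is symmetric. ■

**Proof of Theorem 4.1:**
Suppose that the summed scores of both $B$ and $B_1$ were affine. The difference of the two average scores is a nonzero multiple of $\theta'$. So $\theta'$ would be affine and positive on $\mathbb R$, and hence constant. Then $\mu$ and $b'$ would be affine, which is the excluded normal model. Exchanging the lists if necessary, we may assume that $\rho$ is not linear.

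Define $\zeta=\varphi(x)$ as the unique root of

$$\rho(x-\zeta)+2\rho(-\zeta)=0. \tag{10}$$

The root exists because the left side is strictly increasing in $\zeta$ and changes sign between $0$ and $x$. Implicit differentiation gives $0<\varphi'<1$, with $\varphi(0)=0$ and $\varphi'(0)=1/3$.

If $\varphi$ were affine, (10) would give $\rho(2\zeta)=-2\rho(-\zeta)$ for all $\zeta$, and so $\rho(4\zeta)=4\rho(\zeta)$. Then $\rho(\zeta)=\lim_k4^k\rho(4^{-k}\zeta)=\rho'(0)\zeta$, a contradiction. Thus $\varphi$ is not affine. Being Lipschitz, it is not a polynomial.

For a continuous $\varphi$ that is not a polynomial, the span of the functions $\varphi(bx+c)$ is uniformly dense in the continuous functions on any compact interval (Leshno, Lin, Pinkus and Schocken, 1993). By continuity, the same is true of the finite sums $\sum_i a_i\varphi(b_ix+c_i)$ with $a_i,b_i\in\mathbb Q$ and $c_i\in\mathbb Q\tau$. Call these sums *networks*.

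For some $c\in\mathbb Q\tau$, the function $\chi(x)=\varphi(x+c)-\varphi(x)$ is not constant, since otherwise $\varphi$ would be additive and hence linear. Note that $|\chi|\le|c|$. Choose $x_+$ and $x_-$ with $\chi(x_+)\ne\chi(x_-)$.

Choose a network $G_1$ that maps $[-|c|,|c|]$ into $[0,1]$, with $G_1\{\chi(x_+)\}>15/16$ and $G_1\{\chi(x_-)\}<1/16$. Choose a network $G_2$ that is sufficiently close to $x_+$ on $[0,7/16]$ and to $x_-$ on $[9/16,2]$. Then $F=G_1\circ\chi\circ G_2$ is a switch, and it does not depend on the game.

We write (9) as a score system. For each evaluation of $\varphi$, introduce one unknown and one equation (10). The right side of (9) becomes a form $\ell_i$, and the equation for $\xi_i$ is $\rho(\xi_i-\ell_i)=0$. Also include an evaluation of $\varphi(J\xi_i)$ for each $i$, with a fixed integer $J\ge64\varepsilon$. By (10), $J\xi_i$ is then the difference of two forms of the system.

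The system has a solution by Lemma A.3. Every solution has $\boldsymbol\xi\in[0,1]^N$, so all forms are bounded by a constant. Apply Theorem 2.1. A vector within $\varepsilon$ of an element of $\mathcal S$ determines the corresponding $\boldsymbol\xi$ to within $1/32$. Clipping to $[0,1]$ gives a $1/8$-equilibrium. ■

**Proof of Theorem 4.2:**
Let $\sigma(x)=2\operatorname{artanh}\{T(x)/3\}$. This function is increasing and Lipschitz, with limits $\pm\tau$. Consider the score system

$$T(\ell_i)+3T(-\beta_i)=0,\qquad \ell_i=G\Big\{\tau-\sum_{j\in\mathcal N_i}(\beta_j+\tau)\Big\},\qquad i=1,\dots,N. \tag{11}$$

It states that $\beta_i=\sigma(\ell_i)$. With $\xi_i=(\beta_i+\tau)/(2\tau)$, this is (9) for

$$F(s)=\frac{\sigma\{2\tau G(1/2-s)\}+\tau}{2\tau},$$

which is a switch when the fixed integer $G$ is large. The data set from Theorem 2.1 therefore has a nonempty and bounded $\mathcal S$.

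Compute each input in (8) with its own combiners. Then the clusters have finitely many shapes, the cells have bounded size, and chains of combiners have bounded length. All the $f_{r,s}$ are $n$-Lipschitz.

Take a $\delta$-solution with $\delta=n^{-A}$. Write $a\approx b$ for $|a-b|\le n^{C'}\delta$, where $C'$ does not depend on $A$ and is increased a bounded number of times. For large $A$, a cell with score $\approx0$ has predictor $\approx0$, or $\approx\tau$ for the $B_1$ cell. We repeat the earlier steps with errors.

*Step 1.* Windows with $p_r+1$ elements give $f_{r,t}(c_r)\approx0$. For $r\ge2$, the differences $f_{r,t}(0)-f_{r,t}(c_r)$ all have the sign of $c_r$, and their sum is $\approx0$ by (5). Hence each $f_{r,t}(0)\approx0$.

The same reasoning applies to the outer cells of the reference relay. Their predictors are thus $\approx0$, and $f_{1,t}(c_1)\approx0$ then gives $c_1\approx0$. It follows that $f_{1,t}\{P_{1,t}(t)-\gamma_1(t)\}\approx f_{1,t}(0)$ at every site. In particular, all outer cells have score $\approx0$.

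*Step 2.* In the proof of Lemma A.1 we now have $K(s-t)a_t(s)=b_tD_s+O(\delta)$. An output score $\approx0$ gives $a_{t_*}(s)\approx0$ for all $s$. Unless $b_t\approx0$, the differences $a_t(s)-a_{t_*}(s)$ still alternate strictly in sign, which is impossible.

So all cells of the combiner have score and predictor $\approx0$. Then $a_{t_*}(s)\approx0$ gives $P_{1,t_*}(s)\approx\gamma_1(s)$. The backward induction has bounded depth and each level has at most $n$ cells. Hence all cells other than loads have score $\approx0$, and (8) holds up to $\approx$.

*Step 3.* Consider a relay without a load, and let $Q=P_{1,0}-V$. The value of $f_{1,s}$ at an outer site is $L\rho\{Q(s)\}$ for local likelihood. For local scoring it is $\approx-W_sQ(s)$, with $W_s$ bounded away from zero and infinity. The center term is $\approx0$.

Let $Q^*$ be the maximum of $|Q(s)|$ over the outer sites. The coefficients of $Q$ are $O(Q^*)$. Multiply the equations at the center by these coefficients and add. This gives $Q^*\min(Q^*,1)\le n^{C'}\delta Q^*$. Hence $Q^*\approx0$ and $Q(0)\approx0$.

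We conclude that $w_k\approx0$, that $z_{ki}\approx\ell_{ki}(\boldsymbol\beta)$, and that (11) holds up to $\approx$. In particular, $T(\beta_i)$ is bounded away from $\pm1$, and so $\beta_i\approx\sigma(\ell_i)$. The $\beta_i$ are differences of values of $\gamma_2$. For large $A$, clipping $\boldsymbol\xi$ to $[0,1]^N$ and applying Lemma A.3 gives a $1/8$-equilibrium. ■

**Proof of Theorem 5.1:**
Let $m=N^4$. Start from the system

$$T(m\tau)+3T(-\beta_0)=0,\qquad T(\ell_i)+3T(-\beta_i)=0,\quad i=1,\dots,N. \tag{12}$$

For (c), take $\ell_i$ from (11) with $\tau$ replaced by $\beta_0$. For (a) and (b), take $\ell_i=6\beta_i$. For (a), also add the equation $T(\beta_{N+1})+4T(\beta_0)=0$.

Construct the data set of Theorem 2.1, obtaining $m\tau$ from the $B_1$ level by one combiner with $\lambda=-m$. All other clusters have finitely many shapes. Replicate every cell $m$ times, and replace all responses by coin flips. The numbers of cells and of clusters have order $N$. Thus $n\asymp N^5$, $h\asymp1/N$, and every cell has size of order $nh$.

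Let $\omega_c$ be the logit of the mean response in cell $c$. By Hoeffding's inequality, $\max_c|\omega_c|\le1/N$ with probability tending to one. We work on this event.

*The perturbed system.* A cell of size $n_c$ has score $n_c\{\mu(\omega_c)-\mu(\eta)\}$. The arguments about scores in Steps 1 and 2 of Theorem 2.1 did not use the responses. Hence each cell other than a load has predictor exactly $\omega_c$.

The output signal of a combiner is its intended value plus a linear combination of the $\omega_c$ of its own cells. This shift is $O(1/N)$ for every combiner except the one with $\lambda=-m$. Call the output signal of that combiner $\Omega$.

In (7), $L$ is replaced by $mL$, and $g\{Q(s)\}$ is replaced by

$$2[\mu(\omega_s)-\mu\{Q(s)\}]\quad\text{or}\quad 2\mu'(\omega_s)\{\omega_s-Q(s)\},$$

for local likelihood and local scoring respectively. The solution is still unique. By the implicit function theorem, it exists for large $N$ whenever $|I|/(mL)$ is below a fixed constant, and $Q(0)=O(1/N)$ when $I=0$. The absolute score of a load is at most its size. So (7) is solvable for every load if $C_0$ is large.

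Steps 3 and 4 now give an exact correspondence between $\mathcal S$ and the solutions of a perturbed score system. In it, $m\tau$ is replaced by $\Omega$, and each form and each right side is shifted by $O(1/N)$. The shifts depend on the responses but not on $\boldsymbol\beta$. The predictors of the loads are the shifted forms.

*The first equation.* Let $\omega_1$ belong to the former $B_1$ cell, which has $3m$ observations. Then $\Omega$ equals $m\omega_1$ plus a function of the other cells. The possible finite values of $m\omega_1$ are at least $1$ apart, and each has probability $O(m^{-1/2})$. Conditioning on the other cells shows that $|\Omega|\le N$ has probability $O(1/N)$. Therefore $\beta_0=\pm\tau+o(1)$ with probability tending to one.

(a) We have $|4T(\beta_0)|=4/3+o(1)$, while $|T|<1$. The added equation has no solution.

(b) The equations for $\beta_1,\dots,\beta_N$ are separate. Each has the form $\beta=\sigma(6\beta)+o(1)$, with a continuous remainder that is uniformly small. Since $\sigma'(0)=1/3$ and $|\sigma|<\log 2$, the function $\sigma(6\beta)-\beta$ alternates strictly in sign at $-1,-b,b,1$ for a small fixed $b>0$. Each equation thus has at least three roots. This gives at least $3^N$ distinct fitted vectors.

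(c) The equations express each $\beta_i$ as a bounded continuous function of $\boldsymbol\beta$, equal to $\sigma(\ell_i)+o(1)$ uniformly. Brouwer's theorem gives a solution.

One load in equation $i$ has predictor $-\beta_i+o(1)$, so an approximate fit reveals the sign of $\beta_0$. Replacing all $y_j$ by $1-y_j$ negates $\mathcal S$, and we may therefore assume $\beta_0=\tau+o(1)$. After clipping, $\xi_i=(\beta_i+\tau)/(2\tau)$ satisfies (9) up to $o(1)$. The approximate fit determines $\xi_i$ to within $1/(64\tau)+o(1)<1/32$, and Lemma A.3 gives a $1/8$-equilibrium. All bounds are uniform over games with $N$ vertices. ■
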